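# A randomized Mann iteration with the optimal geometric rate for nonexpansive semigroups in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many evaluations $S(t)y$ are needed to find an approximate common fixed point of a nonexpansive semigroup in a Hilbert space. We assume only that a common fixed point lies within distance $R$ of the initial point, and measure accuracy by the residual $\sup_{0\le h\le1}\|x-S(h)x\|$. With $N$ evaluations, the best guarantee for the root-mean-square residual in infinite dimension lies between $\sqrt2\,R\,2^{-N/2}$ and $2R\,2^{-N/2}$. The upper bound comes from Mann's iteration with long random times. No deterministic method with $N$ evaluations can guarantee less than the trivial bound $2R$. A variant of the iteration reaches accuracy $\varepsilon$ with $(2+o(1))\log_2(R/\varepsilon)$ evaluations and expected total semigroup time $O(R/\varepsilon)$, and both bounds are optimal. Geometric decay persists in uniformly convex Banach spaces. As an application, we give an almost surely strongly convergent viscosity method for proximal split feasibility and semigroup fixed point problems, without uniform asymptotic regularity.

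**Keywords** Nonexpansive semigroups · Mann iteration · Oracle complexity · Proximal split feasibility problems

**Mathematics Subject Classification** 47H20 · 47H09 · 47J25 · 68Q25

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $\{S(t):t\ge0\}$ be a nonexpansive semigroup on $C$. We study the following problem, assumed to be solvable:
$$\text{find } x^*\in F:=\{x\in C: S(t)x=x\ \text{ for all } t\ge0\}.\tag{1.1}$$
The quality of a point $x$ is measured by its residual
$$r(x):=\sup_{0\le h\le1}\|x-S(h)x\|,$$
which vanishes exactly on $F$. Any other bounded time interval reduces to $[0,1]$ by rescaling.

Khuangsatung et al. (2019) combined (1.1) with the proximal split feasibility problem of Moudafi and Thakur (2014). Their viscosity algorithm uses the semigroup through the Mann step
$$x_{n+1}=\beta_ny_n+(1-\beta_n)S(t_n)y_n,\qquad t_n\to\infty.\tag{1.2}$$
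Following Aleyner and Censor (2005), they require the semigroup to be uniformly asymptotically regular (u.a.r.). This means that $\|S(h)S(t)x-S(t)x\|\to0$ as $t\to\infty$, for each $h$ and uniformly on bounded sets. Under this assumption, a single long evaluation already gives an approximate fixed point of $S(h)$. The assumption excludes every nontrivial semigroup of isometries.

Two other approaches cover general semigroups. Shimizu and Takahashi (1997) used the ergodic means
$$\sigma_\tau(x):=\frac1\tau\int_0^\tau S(t)x\,dt,\tag{1.3}$$
each of which involves a continuum of evaluations. Suzuki (2006) showed that two times with irrational ratio suffice to identify $F$. Kohlenbach and Koutsoukou-Argyraki (2016) extracted rates from Suzuki's argument, and these depend on a modulus of equicontinuity of the semigroup.

For a single nonexpansive mapping, Halpern's iteration has residual of order $1/N$ after $N$ evaluations (Lieder 2021). This is optimal for deterministic methods (Park and Ryu 2022), even when derivatives are available (Jang and Ryu 2026). For randomized Mann iterations, rates of convergence of the iterates are known under error bounds or moduli of regularity (Pischke and Powell 2026; Yang et al. 2026).

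These results leave open what steps of the form (1.2) can achieve for an arbitrary semigroup. We answer this question. Suppose that $\operatorname{dist}(x_1,F)\le R$, and count the computation of $S(t)y$ as one evaluation, whatever the value of $t$. Upper bounds below are in root mean square, and lower bounds are for $H=\ell^2$.

1. Mann's iteration with $N$ long random times has residual at most $2R\,2^{-N/2}$, up to an arbitrarily small error. No randomized method can guarantee less than $\sqrt2R\,2^{-N/2}$. For the distance to $\{p:r(p)\le\delta R\}$, the optimal guarantee tends to exactly $R\,2^{-N/2}$ as $\delta\to0$ (Corollary 3.6).
2. No deterministic method with $N$ evaluations improves on the trivial bound $2R$, however large $N$ is (Theorem 3.7).
3. One fixed random schedule with $t_n\to\infty$ gives residual at most $17R\sqrt N\,2^{-N/2}$ for every semigroup and every $N$ (Theorem 4.3).
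4. Long evaluations may be expensive, so we also bound the total time $\sum t_n$. Residual $\varepsilon$ is reached with $(2+o(1))\log_2(R/\varepsilon)$ evaluations and expected total time $O(R/\varepsilon)$. This order of time is necessary for any finite number of evaluations (Theorems 4.5 and 4.6).

For a linear unitary group, the spectral theorem explains why products of factors $(I+S(t_n))/2$ with random times decay geometrically. This is the principle of the rodeo algorithm in quantum computing (Choi et al. 2021). Geometric convergence of iterated centers of orbits appears in the existence proof of Goebel and Kirk (1973). We show that the linear rate survives without loss for nonlinear semigroups, and that no center has to be computed.

Section 2 collects the tools. Section 3 proves the first two results, and Sect. 4 proves the last two. In Sect. 5 we extend geometric decay to uniformly convex Banach spaces. In Sect. 6 we return to the proximal split feasibility problem, and Sect. 7 contains examples.

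## 2 Preliminaries

A *nonexpansive semigroup* on $C$ is a family of nonexpansive mappings $S(t):C\to C$, $t\ge0$, with $S(0)=I$, $S(s+t)=S(s)S(t)$, and continuous orbits $t\mapsto S(t)x$. Put
$$r_\tau(x):=\sup_{0\le h\le\tau}\|x-S(h)x\|,\qquad F_\eta:=\{p\in C:r(p)\le\eta\}.$$
Since $r=r_1$ is $2$-Lipschitz,
$$r(x)\le2\operatorname{dist}(x,F_\eta)+\eta.\tag{2.1}$$

In all upper bounds, $R>0$ and $z\in F$ satisfy $\|x_1-z\|\le R$. The algorithms do not use $R$. A step $x\mapsto\beta x+(1-\beta)S(t)x$ with $\beta\in[0,1]$ does not increase the distance to any point of $F$. Hence such steps never leave the ball of radius $R$ about $z$.

For a random variable or vector $Y$, write $\|Y\|_{L^2}:=(\mathbb E\|Y\|^2)^{1/2}$ and $\operatorname{Var}Y:=\mathbb E\|Y-\mathbb EY\|^2$. If $V:[0,\infty)\to[0,M]$ is measurable and $s$ is uniform on $[0,T]$, then
$$\mathbb EV(s)-\mathbb EV(s+h)=\frac1T\Big(\int_0^hV-\int_T^{T+h}V\Big)\le\frac{Mh}T,\qquad h\ge0.\tag{2.2}$$

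**Lemma 2.1** (Zarantonello 1971) *If $Z$ is a bounded random vector in $C$, then*
$$\|S(h)(\mathbb EZ)-\mathbb E\,S(h)Z\|^2\le\operatorname{Var}Z-\operatorname{Var}S(h)Z.$$

**Proof** The left side plus $\operatorname{Var}S(h)Z$ equals $\mathbb E\|S(h)Z-S(h)(\mathbb EZ)\|^2$, which is at most $\operatorname{Var}Z$. ∎

The next lemma is a quantitative form of a lemma of Shimizu and Takahashi (1997).

**Lemma 2.2** *If $x\in C$ and $\|x-z\|\le R$, then $r_h(\sigma_\tau(x))\le2R\sqrt{h/\tau}$ for all $h\ge0$.*

**Proof** Let $t$ be uniform on $[0,\tau]$ and put $\sigma=\sigma_\tau(x)$. By (2.2) with $M=4R^2$,
$$\begin{aligned}\operatorname{Var}S(t)x+\|\sigma-S(h)\sigma\|^2&=\mathbb E\|S(t)x-S(h)\sigma\|^2\\&\le\mathbb E\|S(t+h)x-S(h)\sigma\|^2+4R^2h/\tau\\&\le\operatorname{Var}S(t)x+4R^2h/\tau.\end{aligned}$$
The resulting bound increases with $h$, which proves the claim. ∎

We also use the averaged residual
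$$w_\tau(x):=\Big(\frac1\tau\int_0^\infty\|x-S(t)x\|^2e^{-t/\tau}\,dt\Big)^{1/2}\le2\|x-z\|.$$

**Lemma 2.3** *We have $r_\tau(x)\le3w_\tau(x)$, and $r_u(x)\le3(1+u/\tau)w_\tau(x)$ for all $u\ge0$.*

**Proof** The function $\varphi(t)=\|x-S(t)x\|$ is subadditive and satisfies $\varphi(h)\le\varphi(t+h)+\varphi(t)$. Let $t$ be exponential with mean $\tau$, and let $h\le\tau$. Then $\mathbb E\varphi(t+h)^2\le e\,w_\tau(x)^2$, so $\varphi(h)\le(\sqrt e+1)w_\tau(x)$. Subadditivity gives the second claim. ∎

**Lemma 2.4** (Baillon and Brézis 1976) *If $F\ne\emptyset$ and $x\in C$, then $\sigma_\tau(x)$ converges weakly to a point of $F$ as $\tau\to\infty$.*

**Lemma 2.5** (Browder 1976) *If $T:C\to C$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

**Lemma 2.6** (Saejung and Yotkaew 2012) *Let $s_n\ge0$, $a_n\in(0,1)$, $\sum a_n=\infty$ and $s_{n+1}\le(1-a_n)s_n+a_nb_n$. Suppose that $\limsup_kb_{n_k}\le0$ for every subsequence with $\liminf_k(s_{n_k+1}-s_{n_k})\ge0$. Then $s_n\to0$.*

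## 3 Main results

We begin with Mann's iteration for a prescribed number of steps.

**Algorithm 3.1** Fix $x_1\in C$, $N\in\mathbb N$ and $L\ge1$, and put $\tau_n=L^{N+1-n}$ for $1\le n\le N+1$. Draw independent times $t_n$, uniform on $[0,\tau_n]$, and compute
$$x_{n+1}=\tfrac12x_n+\tfrac12S(t_n)x_n,\qquad n=1,\dots,N.\tag{3.1}$$

**Theorem 3.2** *Let $\{S(t)\}$ be a nonexpansive semigroup on $C\subset H$ with a common fixed point within distance $R$ of $x_1$. Let $\delta\in(0,1)$ and $L=4/\delta^2$. Then Algorithm 3.1 satisfies*
$$\|\operatorname{dist}(x_{N+1},F_{\delta R})\|_{L^2}\le(2^{-N/2}+3\delta)R,\qquad\|r(x_{N+1})\|_{L^2}\le(2\cdot2^{-N/2}+6\delta)R.$$

**Proof** Put $D_n=\{p\in C:r_{\tau_n}(p)\le\delta R\}$ and $d_n=\operatorname{dist}(x_n,D_n)$. Then
$$F\subset D_1\subset\dots\subset D_{N+1}=F_{\delta R},\qquad d_1\le R.$$
Condition on $x=x_n$, and write $Z=S(t_n)x$, $y=x_{n+1}$ and $\sigma=\mathbb EZ=\sigma_{\tau_n}(x)$. By Lemma 2.2, $\sigma\in D_{n+1}$. We compare $y$ both with $\sigma$ and with an arbitrary $q\in D_n$. Since $Z-\sigma$ has mean zero,
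$$\mathbb E\|y-\sigma\|^2=\tfrac14\big(\|x-\sigma\|^2+\operatorname{Var}Z\big)=\tfrac14\mathbb E\|x-Z\|^2.\tag{3.2}$$
The parallelogram law gives
$$\mathbb E\|y-q\|^2=\tfrac12\|x-q\|^2+\tfrac12\mathbb E\|Z-q\|^2-\tfrac14\mathbb E\|x-Z\|^2.\tag{3.3}$$
When (3.2) and (3.3) are added, the displacement terms cancel. Moreover,
$$\|Z-q\|\le\|x-q\|+\|S(t_n)q-q\|\le\|x-q\|+\delta R.$$
As both $q$ and $\sigma$ belong to $D_{n+1}$, we get $2\,\mathbb E[d_{n+1}^2\mid x_n]\le(\|x_n-q\|+\delta R)^2$. Taking the infimum over $q$ and then expectations, we obtain
$$\|d_{n+1}\|_{L^2}\le2^{-1/2}\big(\|d_n\|_{L^2}+\delta R\big).$$
Therefore $\|d_{N+1}\|_{L^2}\le2^{-N/2}R+(1+\sqrt2)\delta R$. This gives the first bound, and (2.1) gives the second. ∎

To show that the rate is optimal, we allow completely general methods.

**Definition 3.3** Let $C=H=\ell^2$ and $x_1=0$. A *method with $N$ evaluations* successively chooses $(t_n,y_n)\in[0,\infty)\times H$ and receives $S(t_n)y_n$, for $n=1,\dots,N$. It then returns $\hat x\in H$. Every choice is a measurable function of the earlier answers and of a random seed. The method is *deterministic* if it uses no seed.

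We write $\mathcal A_n$ for the set of subset sums of $t_1,\dots,t_n$, including $0$, so that $|\mathcal A_n|\le2^n$. We write $\mathfrak I_R$ for the class of semigroups of affine isometries of $H$ with a common fixed point of norm at most $R$.

The next lemma shows that, after a random rotation, a method can do little more than form affine combinations of $2^N$ points of one orbit. The use of Haar invariance to neutralize adaptive queries is familiar from matrix–vector lower bounds; see Chewi et al. (2023).

**Lemma 3.4** *Let $U(t)$ be a continuous group of orthogonal maps of a finite-dimensional Euclidean space $E$. Suppose that, for some $\beta>0$,*
$$\int_0^1\|v-U(h)v\|^2dh\ge\beta^2\|v\|^2,\qquad v\in E.$$
*Let $\xi\in E$, $\|\xi\|\le R$, $N\in\mathbb N$ and $\gamma\in(0,1)$. There is a random semigroup in $\mathfrak I_R$ such that:*

(i) *$r(y)\ge\beta\operatorname{dist}(y,F)$ for all $y\in H$;*

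(ii) *every method with $N$ evaluations satisfies, with probability at least $1-\gamma$,*
$$\operatorname{dist}(\hat x,F)\ge(1-\gamma)\inf\Big\{\Big\|\sum_{u\in\mathcal A_N}c_uU(u)\xi\Big\|:c_u\in\mathbb R,\ \sum_uc_u=1\Big\}.$$

**Proof** Let $k$ be large. Identify the space $H_0$ of real $(\dim E)\times k$ matrices, with the Frobenius norm, with a subspace of $H$. Let $P$ be the orthogonal projection onto $H_0$. The group $U$ acts on $H_0$ by left multiplication. Put $\Xi=\xi e_1^{\mathsf T}$, let $O$ be a Haar distributed orthogonal map of $H_0$, and define
$$J(y)=O^{-1}Py+\Xi,\qquad S(t)y=O\big(U(t)J(y)-\Xi\big)+y-Py.$$
Then $J(S(t)y)=U(t)J(y)$, and $S$ is a semigroup of affine isometries with
$$\|y-S(h)y\|=\|(I-U(h))J(y)\|.$$
Hence $F=\{J=0\}$ and $\operatorname{dist}(y,F)=\|J(y)\|$. This shows that $S\in\mathfrak I_R$ and proves (i).

To run a method and compute $J(\hat x)$, we need only $2N+1$ values of $O^{-1}$ or $O$, which we reveal one at a time. At each stage $O$ is known on a subspace $V\subset H_0$. By invariance of Haar measure, its restriction to $V^\perp$ is conditionally a uniformly distributed isometry onto $(OV)^\perp$.

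Thus $O^{-1}Py_n$ is a known vector of $V$ plus a known multiple of a uniform unit vector of $V^\perp$. We may generate this unit vector by projecting a fresh standard Gaussian matrix $G_n$ onto $V^\perp$ and normalizing. Then $O^{-1}Py_n\in V+\mathbb RG_n$. The $n$th evaluation enlarges $V$ by the two vectors $O^{-1}Py_n$ and $U(t_n)J(y_n)-\Xi$. We generate $O^{-1}P\hat x$ in the same way from $G_{N+1}$.

Let $W\subset\mathbb R^k$ be spanned by the rows of $G_1,\dots,G_{N+1}$. Let $\mathcal G$ be the space of matrices whose rows lie in $W$. It is invariant under $U$. We claim that, after $n$ evaluations,
$$V\subset\operatorname{span}\{U(u)\Xi-\Xi:u\in\mathcal A_n\}+\mathcal G.$$
Indeed, the claim for $n-1$ gives $J(y_n)\in\sum_{u\in\mathcal A_{n-1}}c_uU(u)\Xi+\mathcal G$ with $\sum c_u=1$. Applying $U(t_n)$ and subtracting $\Xi$ gives the claim for $n$.

In the same way, $J(\hat x)\in\zeta e_1^{\mathsf T}+\mathcal G$, where $\zeta=\sum_{u\in\mathcal A_N}c_uU(u)\xi$ and $\sum c_u=1$. If $Q$ is the projection onto $W^\perp$, then
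$$\|J(\hat x)\|\ge\|J(\hat x)Q\|=\|\zeta\|\,\|Qe_1\|.$$
The subspace $W$ is uniformly distributed, so $\mathbb E(1-\|Qe_1\|^2)=(N+1)\dim E/k$. For large $k$, Markov's inequality gives (ii). ∎

**Theorem 3.5** *For every method with $N$ evaluations and every $\gamma\in(0,1)$, there is a semigroup in $\mathfrak I_R$ such that $r\ge\sqrt2\operatorname{dist}(\cdot,F)$ on $H$ and*
$$\mathbb P\big\{\operatorname{dist}(\hat x,F)\ge(1-\gamma)2^{-N/2}R\big\}\ge1-\gamma.$$

**Proof** We first prove an inequality of Nikolskii type, by a dimension argument in the spirit of Borwein and Erdélyi (2000). Let $a_j=\sum_{u\in\mathcal A}c_ue^{2\pi iju}$, where $|\mathcal A|\le2^N$, the $c_u$ are real, and $a_0=1$. Let $\Pi$ be the orthogonal projection of $\mathbb C^M$ onto the span of the vectors $(e^{2\pi iju})_{j=1}^M$, $u\in\mathcal A$.

For $1\le l\le M$, the vector $(a_{j-l})_{j=1}^M$ lies in the range of $\Pi$, and its $l$th entry is $1$. Hence $1\le\Pi_{ll}\sum_j|a_{j-l}|^2$. Since $\sum_l\Pi_{ll}\le2^N$,
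$$\sum_{|j|<M}(M-|j|)|a_j|^2\ge\sum_{l=1}^M\frac1{\Pi_{ll}}\ge M^22^{-N}.\tag{3.4}$$

Now take $E=\mathbb C^{M-1}$, regarded as a real space, with
$$U(t)=\operatorname{diag}(e^{2\pi ijt})_{j=1}^{M-1},\qquad\xi_j=\frac RM\sqrt{2(M-j)}.$$
Then $\|\xi\|\le R$, and Lemma 3.4 applies with $\beta=\sqrt2$. As $|a_{-j}|=|a_j|$, inequality (3.4) yields
$$\Big\|\sum_uc_uU(u)\xi\Big\|^2\ge R^2\big(2^{-N}-M^{-1}\big).$$
Take $M$ large and apply the lemma with $\gamma/2$. The required probability bound holds for the random semigroup, and hence for at least one of its realizations. ∎

**Corollary 3.6** *Take infima over methods with $N$ evaluations, and suprema over nonexpansive semigroups on $\ell^2$ with a common fixed point of norm at most $R$. For every $\delta\in(0,1)$,*
$$(2^{-N/2}-\delta)R\le\inf\sup\|\operatorname{dist}(\hat x,F_{\delta R})\|_{L^2}\le2^{-N/2}R,$$
$$\sqrt2\cdot2^{-N/2}R\le\inf\sup\|r(\hat x)\|_{L^2}\le2\cdot2^{-N/2}R.$$
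*For $0<\varepsilon\le R$, the least number of evaluations that guarantees $\|r(\hat x)\|_{L^2}\le\varepsilon$ lies between $2\log_2(R/\varepsilon)+1$ and $2\log_2(R/\varepsilon)+3$.*

**Proof** For the upper bounds, apply Theorem 3.2 with $\delta'\le\delta$ and let $\delta'\to0$. For the lower bounds, let $\gamma\to0$ in Theorem 3.5, where every point of $F_{\delta R}$ is within distance $\delta R$ of $F$. Solving for $N$ gives the last statement. ∎

Randomness is indispensable. We show this with a resisting oracle in the sense of Nemirovsky and Yudin (1983). Returning $x_1$ always gives residual at most $2R$.

**Theorem 3.7** *For every deterministic method with $N$ evaluations and every $\gamma>0$, there is a semigroup in $\mathfrak I_R$ with $r(\hat x)\ge(2-\gamma)R$.*

**Proof** Fix $\eta\in(0,R)$. While answering the queries, we construct points $p_u$, $u\in\mathcal A_n$, with $p_0=0$ and all mutual distances equal to $\eta$. Write the $n$th query point as
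$$y_n=\sum_{u\in\mathcal A_{n-1}}c_up_u+v_n,\qquad\sum_uc_u=1,$$
where $v_n$ is orthogonal to all existing $p_u$. The normalization is possible because $p_0=0$.

Add the points indexed by $\mathcal A_n\setminus\mathcal A_{n-1}$ one at a time. Each new point is the centroid of the existing ones plus a suitable vector orthogonal to them and to $v_1,\dots,v_n$. This is possible because the circumradius of a regular simplex is less than its edge length. Answer the query with $\sum_uc_up_{u+t_n}+v_n$.

Decompose the output in the same way, as $\hat x=\sum_{u\in\mathcal A_N}\hat c_up_u+v_{N+1}$. Every $v_n$ is then orthogonal to every $p_u$.

We now find a semigroup consistent with these answers. Let $\mathcal D$ be the set of positive differences of elements of $\mathcal A_N$, and put $a=(R^2-\eta^2/2)^{1/2}$. By Dirichlet's theorem on simultaneous approximation, there is $\theta\ge\pi$ for which all $e^{i\theta u}$, $u\in\mathcal A_N$, are so close to $1$ that
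$$\Big|\sum_u\hat c_ue^{i\theta u}\Big|\ge1-\frac\eta R,\qquad4\sum_{d\in\mathcal D}b_d\le\eta^2,\quad\text{where } b_d:=a^2(1-\cos\theta d).$$
Choose $\ell>0$ smaller than all distances between distinct points of $\mathcal D\cup\{0\}$. Let $K\ge0$ be the Fejér kernel on $\mathbb R$ with Fourier transform $(1-|t|/\ell)_+$. The measure
$$m(d\omega)=K(\omega)\Big(\frac{\eta^2}2+2\sum_{d\in\mathcal D}b_d\cos\omega d\Big)d\omega$$
is nonnegative. It satisfies $\hat m(0)=\eta^2/2$ and $\hat m(d)=b_d$ for $d\in\mathcal D$.

On $E=\mathbb C\oplus L^2(m;\mathbb C)$, regarded as a real space, let $U(t)$ multiply the two components by $e^{i\theta t}$ and $e^{i\omega t}$. For $\xi=(a,1)$ we have $\|\xi\|=R$ and
$$\|U(d)\xi-\xi\|^2=2b_d+2\big(\hat m(0)-\hat m(d)\big)=\eta^2,\qquad d\in\mathcal D.$$
Hence the assignment $U(u)\xi-\xi\mapsto p_u$ extends to a linear isometry $V$ of $E$ into $\{v_1,\dots,v_{N+1}\}^\perp$. Define
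$$S(t)y=V\big(U(t)(V^*y+\xi)-\xi\big)+y-VV^*y.$$
This semigroup fixes $-V\xi$, so it belongs to $\mathfrak I_R$. Since $V^*y_n+\xi=\sum_uc_uU(u)\xi$, it reproduces all our answers, and the method returns $\hat x$. At $h=\pi/\theta\le1$, the first component gives
$$\|\hat x-S(h)\hat x\|\ge2a\Big|\sum_u\hat c_ue^{i\theta u}\Big|\ge2a\Big(1-\frac\eta R\Big).$$
The right side tends to $2R$ as $\eta\to0$. ∎

Thus any deterministic rate must depend on further information about the semigroup, such as the modulus used by Kohlenbach and Koutsoukou-Argyraki (2016). If the times may be tailored to the semigroup, then Mann's iteration even converges in norm.

**Proposition 3.8** *For every nonexpansive semigroup on $C\subset H$ with $F\neq\emptyset$, every $x_1\in C$ and every $\eta>0$, there are times $t_n\to\infty$ for which the iteration (3.1), continued indefinitely, converges strongly to some $x^*\in F$, with*
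$$\tfrac12\|x_{n+1}-x^*\|\le\operatorname{dist}(x_{n+1},F)\le(1+\eta)2^{-n/2}\operatorname{dist}(x_1,F).$$

**Proof** Fix $x\in C$, and let $p\in F$ be the weak limit in Lemma 2.4. Put $y_t=\frac12(x+S(t)x)$. For $t$ uniform on $[0,\tau]$,
$$\mathbb E\|y_t-p\|^2=\tfrac14\mathbb E\|x-S(t)x\|^2+\langle x-p,\sigma_\tau(x)-p\rangle.$$
Add (3.3) with $q=P_Fx$ and let $\tau\to\infty$. It follows that
$$\liminf_{t\to\infty}\operatorname{dist}(y_t,F)^2\le\tfrac12\operatorname{dist}(x,F)^2.$$
So we can choose $t_n\ge n$ with $\operatorname{dist}(x_{n+1},F)\le(1+\eta)^{2^{-n}}2^{-1/2}\operatorname{dist}(x_n,F)$. Finally, $\|x_k-x_n\|\le2\operatorname{dist}(x_n,F)$ for $k\ge n$, because distances to points of $F$ do not increase. ∎

## 4 Convergence theorems for divergent times and optimal total time

Algorithm 3.1 needs $N$ in advance, and its times are very long. We remove each of these drawbacks by means of the following procedure.

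A *block with parameters $(\tau,m,T)$* starts at $x\in C$. It draws $s$ uniformly from $[0,T]$ and, for $0\le j<m$, exponential times $t_j$ with means $\tau_j=2^{-j/2}\tau$, all independently. It computes
$$y_0=S(s)x,\qquad y_{j+1}=\tfrac12y_j+\tfrac12S(t_j)y_j,$$
and returns $y_m$. The first evaluation moves to a part of the orbit on which the semigroup is nearly affine.

**Lemma 4.1** *Let $0<\rho\le\tau_m$ and $\rho<\tau$. Let $a,b\ge0$ be the solution of $a+b=2^{-m}$ and $a\rho^2+b\tau^2=\rho^2$. Then*
$$\|w_\rho(y_m)\|_{L^2}\le\big(a\,w_\rho(x)^2+b\,w_\tau(x)^2\big)^{1/2}+68(m+3)\sqrt{\tau/T}\;w_\tau(x).$$

**Proof** Draw a further independent exponential time $t_m$ with mean $\rho$. The left side then equals $\|y_m-S(t_m)y_m\|_{L^2}$. Put
$$x(u)=S(u)x,\qquad\bar t=t_0+\dots+t_m,\qquad\Delta^2=r_{\bar t}(x)^2\,\bar t/T.$$
By Minkowski's inequality, $\|\bar t/\tau\|_{L^3}\le6^{1/3}/(1-2^{-1/2})<7$. Lemma 2.3 therefore gives
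$$\mathbb E\Delta^2\le9\frac\tau Tw_\tau(x)^2\,\mathbb E(1+\bar t/\tau)^3\le68^2\frac\tau Tw_\tau(x)^2.\tag{4.1}$$
In the first two steps the $t_j$ are fixed, and $\mathbb E_s$ denotes the average over $s$.

*Step 1: comparison with averages of one orbit.* Let $\delta_t$ denote the unit mass at $t$. Let $\mu_j$ be the convolution of the measures $\frac12(\delta_0+\delta_{t_i})$, $i<j$. Put
$$z_j(s)=\int x(s+u)\,d\mu_j(u),\qquad V_j(s)=\frac12\iint\|x(s+u)-x(s+u')\|^2d\mu_j(u)\,d\mu_j(u').$$
These are the mean and variance of $x(s+u)$ under $\mu_j$, and $0\le V_j\le r_{\bar t}(x)^2$. For $0\le j\le m$, let $e_j=\|S(t_j)z_j(s)-z_j(s+t_j)\|$. By Lemma 2.1 and (2.2),
$$\mathbb E_se_j^2\le\mathbb E_s\big(V_j(s)-V_j(s+t_j)\big)\le\Delta^2.$$
We have $y_0=z_0(s)$ and $z_{j+1}(s)=\frac12(z_j(s)+z_j(s+t_j))$. Hence
$$\|y_{j+1}-z_{j+1}(s)\|\le\|y_j-z_j(s)\|+\tfrac12e_j.$$
Since $I-S(t_m)$ is $2$-Lipschitz, it follows that
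$$\|y_m-S(t_m)y_m\|\le\|z_m(s)-z_m(s+t_m)\|+\sum_{j=0}^me_j.\tag{4.2}$$

*Step 2: approximate translation invariance.* The signed measure $\nu=\mu_m*(\delta_0-\delta_{t_m})$ has mass zero, total variation at most $2$, and support in $[0,\bar t]$. Thus
$$\|z_m(s)-z_m(s+t_m)\|^2=-\frac12\iint\|x(s+u)-x(s+u')\|^2d\nu(u)\,d\nu(u').$$
Define the bounded even function
$$\chi(v)=\mathbb E_s\|x(s)-x(s+|v|)\|^2\le\|x-S(|v|)x\|^2,$$
which does not depend on the $t_j$. The function $s\mapsto\|x(s)-x(s+|v|)\|^2$ is nonincreasing. So (2.2) gives, for $u,u'\in[0,\bar t]$,
$$0\le\chi(u-u')-\mathbb E_s\|x(s+u)-x(s+u')\|^2\le\Delta^2.$$
Consequently,
$$\mathbb E_s\|z_m(s)-z_m(s+t_m)\|^2\le-\frac12\iint\chi(u-u')\,d\nu(u)\,d\nu(u')+2\Delta^2.\tag{4.3}$$

*Step 3: averaging over the times.* Since $\mathbb E\cos\theta t_j=(1+\theta^2\tau_j^2)^{-1}$ for $j<m$,
$$\mathbb E\Big|\frac{1+e^{i\theta t_j}}2\Big|^2=\frac{1+\theta^2\tau_{j+1}^2}{1+\theta^2\tau_j^2}.$$
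The product of these factors telescopes, and therefore
$$\mathbb E|\hat\nu(\theta)|^2=\frac{1+\theta^2\tau_m^2}{1+\theta^2\tau^2}\cdot\frac{2\theta^2\rho^2}{1+\theta^2\rho^2}=\frac{2a\,\theta^2\rho^2}{1+\theta^2\rho^2}+\frac{2b\,\theta^2\tau^2}{1+\theta^2\tau^2}.$$
Let $\Lambda_\tau$ be the measure with density $e^{-|v|/\tau}/(2\tau)$, whose Fourier transform is $(1+\theta^2\tau^2)^{-1}$. By uniqueness of Fourier transforms, the expected convolution of $\nu$ with its reflection is $2a(\delta_0-\Lambda_\rho)+2b(\delta_0-\Lambda_\tau)$. As $\chi(0)=0$, the first term on the right of (4.3) has expectation
$$a\int\chi\,d\Lambda_\rho+b\int\chi\,d\Lambda_\tau\le a\,w_\rho(x)^2+b\,w_\tau(x)^2.$$
Now take $L^2$ norms in (4.2). The remaining terms contribute at most $(m+1+\sqrt2)\|\Delta\|_{L^2}$, and (4.1) completes the proof. ∎

Our first application is an infinite iteration of the form (1.2).

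**Algorithm 4.2** Fix $x_1\in C$. Write $n=\ell+j$, where $\ell\in\{1,2,4,\dots\}$ and $0\le j<\ell$, and put $\tau(\ell)=410\cdot4^\ell$. Compute
$$x_{n+1}=\beta_nx_n+(1-\beta_n)S(t_n)x_n,$$
with independent times chosen as follows.

- If $j=0$, then $\beta_n=0$ and $t_n$ is uniform on $[0,\tau(\ell)^3]$.
- If $j\ge1$, then $\beta_n=\frac12$ and $t_n$ is exponential with mean $2^{-(j-1)/2}\tau(\ell)$.

**Theorem 4.3** *For every nonexpansive semigroup on $C\subset H$ with a common fixed point within distance $R$ of $x_1$, Algorithm 4.2 satisfies*
$$\|r(x_{N+1})\|_{L^2}\le17R\sqrt N\,2^{-N/2},\qquad N\ge1.$$
*Almost surely, $t_n\to\infty$ and $\{x_n\}$ converges weakly to a point of $F$.*

**Proof** Let $k(N)$ be the number of $n\le N$ with $\beta_n=\frac12$. Put $E_N=2^{k(N)/2}\|w_1(x_{N+1})\|_{L^2}$, so that $E_0\le2R$.

For $N=\ell+m$ with $0\le m<\ell$, the point $x_{N+1}$ is the output of a block with parameters $(\tau(\ell),m,\tau(\ell)^3)$ started at $x_\ell$. Apply Lemma 4.1 conditionally on $x_\ell$, with $\rho=1$. Since $a\le2^{-m}$ and $b\le\tau(\ell)^{-2}$,
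$$\|w_1(x_{N+1})\|_{L^2}\le2^{-m/2}\|w_1(x_\ell)\|_{L^2}+\frac{2R\,(1+68(m+3))}{\tau(\ell)}.$$
The last term is at most $\ell4^{-\ell}R$. Also $k(N)=k(\ell-1)+m\le2\ell$. Hence $E_N\le E_{\ell-1}+\ell2^{-\ell}R$, and so $E_N\le4R$ for all $N$. The asserted bound follows from $k(N)\ge N-1-\log_2N$ and $r\le3w_1$.

The probabilities $\mathbb P\{t_n\le n\}$ are summable, so $t_n\to\infty$ almost surely. Also $\sum r(x_n)^2<\infty$ almost surely. By Lemma 2.5, all weak cluster points of $\{x_n\}$ then lie in $F$. Since $\|x_n-p\|$ converges for each $p\in F$, there is only one such cluster point. ∎

Our second application keeps the total time small. Fix an absolute constant $B$ with
$$97B^{-1/2}\sum_{k\ge0}(4+k/8)2^{-k/16}\le\ln2.\tag{4.4}$$
This constant is large, and we have not tried to optimize it.

**Algorithm 4.4** Fix $x_1\in C$ and $K\in\mathbb N$. Set $x=x_1$ and $k=0$. While $k<K$, put $m=\min\{1+\lfloor k/8\rfloor,K-k\}$, replace $x$ by the output of a block started at $x$ with parameters
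$$\big(2^{(K-k)/2},\ m,\ B\,2^{K/2-k/4}\big),$$
and increase $k$ by $m$. Return the final point $\hat x$.

**Theorem 4.5** *For every nonexpansive semigroup on $C\subset H$ with a common fixed point within distance $R$ of $x_1$, Algorithm 4.4 satisfies $\|r(\hat x)\|_{L^2}\le12R\,2^{-K/2}$. It uses at most $K+6\log_2K+2$ evaluations, and the expected sum of their times is at most $4(1+B)2^{K/2}$.*

**Proof** Apply Lemma 4.1 to the block with counter $k$, taking $\rho=\tau_m$. Then $a=0$ and $b=2^{-m}$. We have $\sqrt{\tau/T}=B^{-1/2}2^{-k/8}$ and $m\le1+k/8$. So, conditionally on the starting point $x$ of the block,
$$\|w_{\tau_m}(y_m)\|_{L^2}\le2^{-m/2}\Big(1+97B^{-1/2}(4+k/8)2^{-k/16}\Big)w_\tau(x).$$
Here $\tau_m$ is the first parameter of the next block, and it equals $1$ after the last block. By (4.4), the product of the factors in parentheses is at most $2$. Hence $\|w_1(\hat x)\|_{L^2}\le4R\,2^{-K/2}$, and Lemma 2.3 gives the residual bound.

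The first block raises $k$ to $1$. Every later block except the last multiplies $k$ by at least $9/8$. Since $(9/8)^6>2$, there are at most $2+6\log_2K$ blocks. Each adds one evaluation to the $K$ Mann steps. Finally, the expected total time is at most
$$2^{K/2}\sum_{k\ge0}\Big(2^{-k/2}+\frac B2\,2^{-k/4}\Big)\le4(1+B)2^{K/2}.$$
∎

With $K=\lceil2\log_2(12R/\varepsilon)\rceil$, Algorithm 4.4 reaches accuracy $\varepsilon$ with $2\log_2(R/\varepsilon)+O(\log\log(R/\varepsilon))$ evaluations and expected total time $O(R/\varepsilon)$. The first bound is asymptotically optimal by Corollary 3.6. We now show that the second has the optimal order.

**Theorem 4.6** *There is an absolute constant $c>0$ with the following property. Let $N\in\mathbb N$ and $\tau\ge1$. If a method with $N$ evaluations satisfies $\mathbb E\sum t_n\le\tau$ on every semigroup in $\mathfrak I_R$, then $\mathbb E\,r(\hat x)\ge cR/\tau$ for some semigroup in $\mathfrak I_R$.*

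**Proof** Fix a smooth real $1$-periodic function $\Phi$ with mean zero and $\Phi=1$ on $[0,\frac12]$. Let $\Phi_j$ be its Fourier coefficients. Put $b=1+\sum_j|\Phi_j|$ and $K=2^N$.

Let $a_j=\sum_uc_ue^{2\pi iju/(4\tau)}$ be a sum of at most $K$ terms. Then
$$|a_j|\le(2j)^{K-1}\max_{1\le l\le K}|a_l|,\qquad j\ge1.\tag{4.5}$$
This follows by induction on $K$. Indeed, if $\zeta=e^{2\pi iu/(4\tau)}$ for one of the $u$, then $a_{j+1}-\zeta a_j$ has one term fewer, and $|a_j|\le|a_1|+\sum_{l<j}|a_{l+1}-\zeta a_l|$.

As $\Phi$ is smooth, we can choose $M\ge K$ with $2\sum_{j>M}|\Phi_j|(2j)^{K-1}\le1/K$. For $1\le j\le M$, put $\omega_j=2|\Phi_j|+K^{-1}\mathbf 1_{\{j\le K\}}$, so that $\sum\omega_j\le b$. Suppose that the $c_u$ are real with sum $1$ and that all $u$ lie in $[0,2\tau]$. Then (4.5) gives
$$1=\sum_uc_u\Phi\Big(\frac u{4\tau}\Big)=\sum_{j\ne0}\Phi_ja_j\le\sum_{j=1}^M\omega_j|a_j|.$$
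By the Cauchy–Schwarz inequality, $\sum\omega_j|a_j|^2\ge1/b$.

Apply Lemma 3.4 with $\gamma=\frac14$, $E=\mathbb C^M$, and
$$U(t)=\operatorname{diag}\big(e^{2\pi ijt/(4\tau)}\big)_{j=1}^M,\qquad\xi_j=R\sqrt{\omega_j/b}.$$
We may take $\beta=1/(2\tau)$, because
$$\int_0^1|1-e^{i\theta h}|^2dh=2\Big(1-\frac{\sin\theta}\theta\Big)\ge\frac14\min\{\theta^2,1\}.$$
By Markov's inequality, $\mathcal A_N\subset[0,2\tau]$ with probability at least $\frac12$. On this event, the infimum in Lemma 3.4(ii) is at least $R/b$. Thus $r(\hat x)\ge3R/(8b\tau)$ with probability at least $\frac14$. Some realization of the semigroup therefore satisfies the claim with $c=3/(32b)$. ∎

## 5 Convergence theorem for uniformly convex Banach spaces

Let $X$ be a uniformly convex Banach space. For $0<\epsilon\le2$, put
$$\omega(\epsilon)=\inf\Big\{\tfrac12\|a\|^2+\tfrac12\|b\|^2-\big\|\tfrac{a+b}2\big\|^2:\|a\|,\|b\|\le1,\ \|a-b\|\ge\epsilon\Big\}.$$
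The squared norm is uniformly convex on bounded sets (Xu 1991), so $0<\omega(\epsilon)\le1$. Define
$$\kappa_X=\big(1-\tfrac3{64}\omega(\tfrac14)\big)^{1/2}\in(\tfrac34,1).$$

**Theorem 5.1** *Let $\{S(t)\}$ be a nonexpansive semigroup on a closed convex set $C\subset X$, with a common fixed point $z$ within distance $R$ of $x_1$. Let $\delta\in(0,1)$ and $L=1/\omega(\delta/2)$. Then Algorithm 3.1 satisfies*
$$\|\operatorname{dist}(x_{N+1},F_{\delta R})\|_{L^2}\le\Big(\kappa_X^N+\frac\delta{1-\kappa_X}\Big)R.$$
*In particular, $O(\log(R/\varepsilon))$ evaluations give $\|r(x_{N+1})\|_{L^2}\le\varepsilon$, with a constant depending only on $X$.*

**Proof** Use the notation $D_n,d_n,x,Z,y$ from the proof of Theorem 3.2. By reflexivity, $\Psi(p)=\mathbb E\|Z-p\|^2$ has a minimizer $\sigma$ on the invariant set $\{p\in C:\|p-z\|\le R\}$, which contains $x$.

Let $h\le\tau_{n+1}$. As in Lemma 2.2, $\Psi(S(h)\sigma)\le\Psi(\sigma)+4R^2/L$. If $\|\sigma-S(h)\sigma\|>\delta R$, then
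$$\Psi\big(\tfrac12(\sigma+S(h)\sigma)\big)\le\Psi(\sigma)+2R^2/L-4R^2\omega(\delta/2)<\Psi(\sigma),$$
which is impossible. Hence $\sigma\in D_{n+1}$.

Let $q\in D_n$ and $d=\|x-q\|+\delta R$. Both $x$ and $Z$ are within distance $d$ of $q$. We distinguish two cases.

*Case 1* Suppose that $\|x-Z\|_{L^2}\le d/2$. Since $\Psi(\sigma)\le\Psi(x)$,
$$\|y-\sigma\|_{L^2}\le\|y-Z\|_{L^2}+\|Z-\sigma\|_{L^2}\le\tfrac32\|x-Z\|_{L^2}\le\tfrac34d.$$

*Case 2* Suppose that $\|x-Z\|_{L^2}>d/2$. Since $\|x-Z\|\le2d$, the event $\{\|x-Z\|\ge d/4\}$ has probability at least $3/64$. The definition of $\omega$ then gives $\|y-q\|_{L^2}\le\kappa_Xd$.

In both cases $\mathbb E[d_{n+1}^2\mid x_n]\le\kappa_X^2d^2$. Hence $\|d_{n+1}\|_{L^2}\le\kappa_X(\|d_n\|_{L^2}+\delta R)$, which proves the first claim. The second follows from (2.1) by taking $\delta$ small. ∎

## 6 Convergence theorem for proximal split feasibility problems

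Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. Let $f$ and $g$ be proper, convex and lower semicontinuous on $H_1$ and $H_2$, respectively, and fix $\lambda>0$. Let $\{S(t)\}$ be a nonexpansive semigroup on $H_1$, and put
$$\Omega=F\cap\operatorname{argmin}f\cap A^{-1}(\operatorname{argmin}g).$$
We modify Algorithm 5.3 of Khuangsatung et al. (2019) by replacing the step (1.2) with a short run of Algorithm 3.1. We also use the step size of López et al. (2012), which does not involve $\|A\|$, and a fixed proximal parameter.

**Algorithm 6.1** Let $\psi:H_1\to H_1$ be a contraction with constant $\kappa<1$, let $\{\alpha_n\}\subset(0,1)$, and fix $x_1\in H_1$. Compute
$$\begin{cases}u_n=\alpha_n\psi(x_n)+(1-\alpha_n)x_n,\\ e_n=(I-\operatorname{prox}_{\lambda g})Au_n,\\ v_n=u_n-\mu_nA^*e_n,\\ y_n=\operatorname{prox}_{\lambda f}v_n,\end{cases}$$
where $\mu_n=\|e_n\|^2/\|A^*e_n\|^2$ if $A^*e_n\ne0$, and $\mu_n=0$ otherwise. Let $x_{n+1}$ be the output of Algorithm 3.1 started at $y_n$, with $N=\lceil2\log_2(n+1)\rceil$, $L=4(n+1)^2$ and fresh random times.

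**Theorem 6.2** *Suppose that $\Omega\ne\emptyset$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then $\|r(x_n)\|_{L^2}=O(1/n)$. Almost surely, $\{x_n\}$ converges strongly to the unique point $x^*$ with $x^*=P_\Omega\psi(x^*)$.*

**Proof** Firm nonexpansiveness gives $\langle A^*e_n,u_n-x^*\rangle\ge\|e_n\|^2$. In particular, $A^*e_n=0$ forces $e_n=0$. The choice of $\mu_n$ therefore gives $\|e_n\|\le\|A\|\,\|u_n-v_n\|$ and
$$\|x_{n+1}-x^*\|^2\le\|y_n-x^*\|^2\le\|u_n-x^*\|^2-\|u_n-v_n\|^2-\|v_n-y_n\|^2.\tag{6.1}$$
By induction, all iterates lie within the deterministic distance
$$M=\max\big\{\|x_1-x^*\|,\ \|\psi(x^*)-x^*\|/(1-\kappa)\big\}$$
of $x^*$. Hence $u_n-x_n\to0$. Theorem 3.2 gives $\|r(x_{n+1})\|_{L^2}\le8M/(n+1)$, so $\sum r(x_n)^2<\infty$ almost surely. Fix an outcome for which this holds.

With $s_n=\|x_n-x^*\|^2$, we have
$$s_{n+1}\le\|u_n-x^*\|^2\le\big(1-(1-\kappa)\alpha_n\big)s_n+2\alpha_n\langle\psi(x^*)-x^*,u_n-x^*\rangle.$$
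Consider a subsequence with $\liminf_k(s_{n_k+1}-s_{n_k})\ge0$. By (6.1), the vectors $u_n-v_n$, $v_n-y_n$ and $e_n$ tend to zero along it. Apply Lemma 2.5 to $\operatorname{prox}_{\lambda f}$, to $\operatorname{prox}_{\lambda g}$ and to each $S(h)$ with $h\le1$. It shows that every weak cluster point of $\{u_{n_k}\}$ lies in $\Omega$. Since $x^*=P_\Omega\psi(x^*)$,
$$\limsup_k\langle\psi(x^*)-x^*,u_{n_k}-x^*\rangle\le0.$$
Lemma 2.6 now gives $s_n\to0$. ∎

## 7 Examples

We first consider a semigroup in the plane.

**Example 7.1** Let $S(t)$ be the rotation of $\mathbb R^2$ through the angle $\pi t/4$. Then $S(1)$ is the mapping in Example 6.1 of Khuangsatung et al. (2019), and $F=\{0\}$. This semigroup is not u.a.r., and with $t_n=8n$ the step (1.2) leaves every point unchanged. On the other hand,
$$\big\|\tfrac12(x+S(t)x)\big\|^2=\tfrac12\big(1+\cos(\pi t/4)\big)\|x\|^2.$$
If $L$ is a multiple of $8$, Algorithm 3.1 therefore gives exactly $\mathbb E\|x_{N+1}\|^2=2^{-N}\|x_1\|^2$.

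If instead the rotation is very slow compared with the prescribed times, the iterates hardly move. So $F_{\delta R}$ cannot be replaced by $F$ in Theorem 3.2.

The next example is infinite-dimensional.

**Example 7.2** Let $(S(t)x)(s)=x(s-t)$ on $L^p(\mathbb R)$, where $p\in\{1,2\}$. Then $F=\{0\}$.

For $p=2$ and $x\ge0$, we have $\langle x,S(t)x\rangle\ge0$. Hence $\|\beta x+(1-\beta)S(t)x\|^2\ge\frac12\|x\|^2$ for all $\beta\in[0,1]$ and all $t$. The rate in Proposition 3.8 is thus sharp, even when the times and weights are tailored to the semigroup.

For $p=1$, take $x_1=\ell^{-1}\mathbf 1_{[0,\ell]}$ with $\ell<2^{-N}$, so that $R=1$. Let $x$ be obtained from $x_1$ by $N$ evaluations and any affine combinations. Then $\int x=1$, and $x$ vanishes outside a set $W$ of measure at most $2^N\ell$. We have
$$\|x-S(h)x\|_1\ge2\|x\|_1-2\int_W|S(h)x|.$$
Averaging over $h\in[0,1]$ gives $r(x)\ge2(1-2^N\ell)$. Since $\ell$ is arbitrary, such methods have no uniform rate in $L^1$, even with random times. Theorem 5.1 therefore does not extend to all Banach spaces.
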